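# Synthetic Controls on Long Truncated Gaussian Panels: An Epanechnikov Limit, the Exact Risk and the Value of Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes such as payments to physicians are truncated at zero, and penalties have been designed to steer the synthetic control (SC) method toward controls that share the treated unit's zeros. We ask which controls the method selects when left alone. We study a fixed, identified, truncated additive mixture model with Gaussian noise, bounded i.i.d. period effects and a random common time effect. There are $C$ controls, whose $K$ loadings have a positive continuous density near those of the treated unit. We find that truncation by itself forces matching. If the number of periods grows faster than $C^{8/(K+4)}\log C$, the unpenalized SC weights converge to an Epanechnikov kernel in the unobserved loadings, supported on the treated unit's unobserved group. The excess risk is asymptotic to $C^{-4/(K+4)}$ times a constant that we identify, whereas order $1/C$ is possible without truncation. No convex weights do asymptotically better, whatever the penalty or panel length. A little extrapolation does. If the time effect has a conditional density bounded below on an interval, total negative weight $C^{-\gamma}$, with $0<\gamma<2/(K+4)$, gives optimal excess risk of exact order $(\log C/\log\log C)^K\,C^{-1+\gamma K/2}$.

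**Keywords:** Extrapolation; interpolation bias; kernel smoothing; latent structure; penalized estimation

## 1 Introduction

The SC method predicts the untreated outcome of a treated unit by a convex combination of controls fitted to its history (Abadie and Gardeazabal, 2003; Abadie et al., 2010). With individual-level data, the combination can fit well although none of its members resembles the treated unit. Concern about the resulting interpolation bias has led to penalties on dissimilar controls (Abadie and L'Hour, 2021) and to hybrids of SC and matching (Kellogg et al., 2021).

Karmakar, Mukherjee and Kar (2023), henceforth KMK, met this problem in payments from opioid manufacturers to physicians, which are often zero. They model a payment as the positive part of a sum of a factor term, a group-specific dampening sequence and noise. They then penalize controls whose zeros disagree with the treated unit's. Their theory requires the factor term to exceed $2\sqrt{\log C+\log T}$ noise standard deviations, where $T$ is the number of periods. Under that condition, noise essentially never produces a zero in an undampened period.

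In this paper we hold the model fixed as the panel grows, so that noise produces some of the zeros. We ask what the SC weights then look like, and how much any penalty could improve on them.

### 1.1 Matching Induced by Truncation

In a linear factor model, Ferman and Pinto (2021) show that the noise in the controls acts as a ridge penalty. Ferman (2021) shows that with many controls the weights can spread out and recover the treated unit's loadings on average. Zhang, Wang and Zhang (2022) prove that SC is asymptotically optimal among weighted averages, also in a model-free setting. These results do not give the order of the optimal excess risk or the shape of the weights under a nonlinear link. Tian (2023) obtains asymptotic unbiasedness for strictly monotone links. He restricts the weights to nearest neighbours and lets the donor pool grow more than exponentially in the panel length.

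The exponent $4/(K+4)$ and the Epanechnikov kernel are classical in nonparametric regression (Epanechnikov, 1969; Sacks and Ylvisaker, 1978; Fan, 1993). The same kernel arises in quadratically regularized transport (Zhang, Mordant, Matsumoto and Schiebinger, 2023). In those problems the coordinates are observed, and a bandwidth, smoothness bound or regularization level is supplied. Here none of these is supplied. Moreover, our lower bounds hold for each model separately, and they cover weights that use distant controls to cancel bias.

Under assumptions B1–B4 below, we make four contributions.

1. We show that a small bias forces convex weights onto controls that individually resemble the treated unit in both loadings and group (Lemma 1).

2. We find the smallest excess risk of convex weights, including its constant, and the limits of the optimal weights and their bias (Theorem 1). Unpenalized SC attains all three in sufficiently long panels (Theorem 2).

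3. We show that KMK's exponential penalty, unless its parameter is nearly zero, puts all weight on one control when $\log C=o(T)$ (Proposition 1).

4. Under a density condition on the time effect, we find the exact order of the optimal risk for each polynomially small budget of negative weight (Theorem 3). Controlled extrapolation was proposed by Ben-Michael et al. (2021) and Arbour et al. (2026), who give upper bounds on its error. Our upper and lower bounds match.

### 1.2 Organization of the paper

The model is in Section 2 and the risk analysis in Section 3. Section 4 solves an example explicitly, and Section 5 discusses scope. All proofs are in the supplement.

## 2 Model Description

Unit $b$ is treated between times $T-1$ and $T$, and units $c=1,\dots,C$ are never treated. The untreated outcomes are

$$y_{it}=\max(z_{it},0),\qquad z_{it}=\alpha_t+\phi_i^\top\mu_t+\bar\delta_{l_i,t}+\epsilon_{it}.\tag{1}$$

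Here $\phi_i\in\mathbb R^K$ is a loading, $l_i\in\{1,\dots,L\}$ is a group, and $\bar\delta_{l,t}$ is the dampening sequence of group $l$. This is model (3) of KMK with a common time effect $\alpha_t$ written separately. A coordinate of $\mu_t$ may be constant, which gives unit fixed effects.

We call $\theta_i=(\phi_i,l_i)$ the *type* of unit $i$ and $x_t=(\alpha_t,\mu_t,\bar\delta_{1,t},\dots,\bar\delta_{L,t})$ the *state* of period $t$. Neither is observed. The treated type $\theta_b$ and all laws below are fixed.

**B1.** The states are i.i.d. and bounded. The control types are i.i.d. with compact support $\Theta$. The noise terms are i.i.d. $N(0,1)$. These three families are independent.

**B2.** The conditional variance of $\alpha$ given $\xi=(\mu,\bar\delta_1,\dots,\bar\delta_L)$ is bounded below by a positive constant.

**B3.** The matrix $E\mu\mu^\top$ is nonsingular. For $l\ne l_b$, the difference $\bar\delta_l-\bar\delta_{l_b}$ is not almost surely a linear function of $\mu$.

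**B4.** On a closed ball of radius $R>0$ about $\phi_b$, we have $P(l_c=l_b,\ \phi_c\in d\phi)=p(\phi)\,d\phi$ with $p$ continuous and positive.

B3 says that other types differ from the treated type in their pay-offs, and B4 is an overlap condition. We need no signal floor and no minimum depth of dampening.

## 3 Methodology

### 3.1 Set-up and notations

Let $g(z)=E\max(z+\epsilon,0)$, so that $g'$ and $g''$ are the standard normal distribution function and density. Define the following functions of the state:

$$\zeta=\alpha+\phi_b^\top\mu+\bar\delta_{l_b},\qquad u_\theta=(\phi-\phi_b)^\top\mu+\bar\delta_l-\bar\delta_{l_b},\qquad e_\theta=g(\zeta+u_\theta)-g(\zeta).$$

Thus $\zeta$ is the treated unit's noiseless pay-off, and $e_\theta$ is the gap in mean outcome between type $\theta$ and the treated unit. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ under the law of the state. The distance from the treated type is given by

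$$d(\theta)^2=|\phi-\phi_b|^2+I\{l\neq l_b\}.$$

Let $v(\theta)$ be the expected conditional variance of a type-$\theta$ outcome given the state. It is continuous and lies in $[v_0,1]$ for some $v_0>0$. We abbreviate $v_i=v(\theta_i)$ and $d_c=d(\theta_c)$.

Consider weights that sum to one and may depend on the types and the pre-treatment data. Given these, the mean squared error of $\sum_c w_cy_{cT}$ for $y_{bT}$ is $v_b+\mathcal E(w)$, where

$$\mathcal E(w)=\|B(w)\|^2+\sum_c v_cw_c^2,\qquad B(w)=\sum_c w_ce_{\theta_c}.\tag{2}$$

We call $\mathcal E(w)$ the *excess risk* and $B(w)$ the *bias*. For $0\le\eta\le1$, put

$$\mathcal W_\eta=\Big\{w:\sum_cw_c=1,\ \sum_c(w_c)_-\le\eta\Big\}.$$

Let $\hat w_\eta$ be any minimizer of $\sum_{t<T}(y_{bt}-\sum_cw_cy_{ct})^2$ over $\mathcal W_\eta$. Then $\mathcal W_0$ is the simplex and $\hat w_0$ is ordinary SC.

Without truncation, the minimum of the excess risk over $\mathcal W_0$ has order $1/C$. It is at least $1/C$ by Cauchy–Schwarz, and weights proportional to $1/p(\phi_c)$ on the group-$l_b$ controls in the ball of B4 attain that order.

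### 3.2 Risk properties of convex weights

For $r\in L^2$, put $\psi_r(\theta)=\langle r,e_\theta\rangle$. Our analysis starts from a single direction that separates the treated type from all others.

**Lemma 1.** *Under B1–B4, there are $\kappa>0$ and $r_0$ with $\|r_0\|=1$ such that $\psi_{r_0}(\theta)\ge\kappa\,d(\theta)^2$ on $\Theta$. Consequently,*

$$\sum_cw_cd_c^2\le\kappa^{-1}\|B(w)\|\qquad\text{for all }w\in\mathcal W_0 .$$

The left side is the penalty of Abadie and L'Hour (2021), evaluated on latent types. Truncation therefore builds that penalty into the fit. The reason is that mixing dissimilar controls raises the mean outcome by Jensen's inequality. It does so by different amounts in low and high periods, so no shift of the loadings can offset it.

The optimal constant comes from the separating direction with the greatest curvature. Define

$$\mathcal N=\{r\in L^2:\psi_r\ge0\text{ on }\Theta\},\qquad H_r=E\big[r\,g''(\zeta)\,\mu\mu^\top\big],$$

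$$\Gamma=\max\{\det H_r:\ r\in\mathcal N,\ \|r\|\le1\}.\tag{3}$$

**Lemma 2.** *Under B1–B4, the maximum in (3) is positive and is attained at a unique $r_*$. Moreover, $\|r_*\|=1$ and $H=H_{r_*}$ is positive definite. With $Q=g''(\zeta)\,\mu^\top H^{-1}\mu$, the function $r_*-Q/K$ lies in the closed convex cone generated by $\{e_\theta:\theta\in\Theta\}$.*

Let $\omega_K$ be the volume of the unit ball in $\mathbb R^K$, and set

$$h=\left\{\frac{2(K+2)(K+4)}{K\omega_K}\cdot\frac{v_b\sqrt\Gamma}{p(\phi_b)\,C}\right\}^{1/(K+4)},\qquad \mathcal E^*=\frac{Kh^4}{4(K+4)},\qquad \beta=\frac{Kh^2}{2(K+4)}.$$

The corresponding Epanechnikov weights are

$$k_c=\frac{\mathcal E^*}{v_b}\left(1-\frac{(\phi_c-\phi_b)^\top H(\phi_c-\phi_b)}{h^2}\right)_+I\{l_c=l_b\}.$$

Our main result is the following.

**Theorem 1.** *Assume B1–B4 and let $C\to\infty$. All limits are in probability.*

*(a) We have $\min_{w\in\mathcal W_0}\mathcal E(w)/\mathcal E^*\to1$.*

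*(b) If random weights $w\in\mathcal W_0$ satisfy $\mathcal E(w)/\mathcal E^*\to1$, then*

$$\sum_c|w_c-k_c|\to0\qquad\text{and}\qquad\|B(w)/\beta-r_*\|\to0 .$$

Part (a) bounds the risk of every penalized SC method with convex weights, for every $T$, even if the types are revealed. The rate $C^{-4/(K+4)}$ holds however rare the zeros are, because their frequency affects only the constant. Squared bias makes up the fraction $K/(K+4)$ of the optimal excess risk.

The kernel $k$ alone need not attain $\mathcal E^*$. Optimal weights may also place a mass of order $h^2$ on distant controls to cancel part of the kernel's bias. The cone in Lemma 2 accounts for this.

**Theorem 2.** *Assume B1–B4, $C\to\infty$ and $\log C=o(T)$. For any deterministic sequence $\eta\in[0,1]$,*

$$\mathcal E(\hat w_\eta)\le\min_{w\in\mathcal W_\eta}\mathcal E(w)+O_p\big(\sqrt{\log C/T}\big).\tag{4}$$

*In particular, ordinary SC satisfies*

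$$\sum_c\hat w_{0,c}\,d_c^2=O_p\big\{C^{-2/(K+4)}+(\log C/T)^{1/4}\big\}.$$

*If also $T/(C^{8/(K+4)}\log C)\to\infty$, then $\mathcal E(\hat w_0)/\mathcal E^*\to1$ in probability, and both conclusions of Theorem 1(b) hold for $\hat w_0$.*

Thus the weight that ordinary SC gives to wrong groups vanishes as soon as $\log C=o(T)$. In a long panel, it also finds the oracle's kernel and bandwidth matrix without any tuning.

### 3.3 The role of the penalty

For one treated unit and no pooling term, criterion (1) of KMK is

$$\sum_{t<T}\Big(y_{bt}-\sum_cw_cy_{ct}\Big)^2+\sum_cw_ce^{\lambda D_c},\qquad D_c=\sum_{t<T}(y_{bt}+y_{ct})I\{y_{bt}y_{ct}=0\}.\tag{5}$$

Under their signal floor, controls in the right group can have $D_c=0$. In our setting every $D_c$ is of order $T$.

**Proposition 1.** *Assume B1, $T\to\infty$, $\log C=o(T)$ and $\lambda T/\log(CT)\to\infty$. With probability tending to one, the minimizer of (5) over $\mathcal W_0$ gives weight one to a single control. Its excess risk is then at least $v_0$.*

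The condition covers every fixed $\lambda>0$, as well as the choice of order $\sqrt{\log(CT)}$ in KMK's theory. There is no conflict with their results, which assume the signal floor. In practice they choose $\lambda$ by cross-validation, which may select values too small for the proposition to apply.

### 3.4 The value of negative weights

We now relax non-negativity. To obtain the exact logarithmic factor, we strengthen B2.

**B2′.** Given $\xi$, the time effect $\alpha$ has a density that is bounded below by a positive constant on a fixed interval.

We write $X\asymp_pY$ when both $X/Y$ and $Y/X$ are $O_p(1)$.

**Theorem 3.** *Assume B1, B2′, B3 and B4. Let $\eta=C^{-\gamma}$ with $\gamma>0$ fixed. As $C\to\infty$,*

$$\min_{w\in\mathcal W_\eta}\mathcal E(w)\asymp_p\begin{cases}\left(\dfrac{\log C}{\log\log C}\right)^{K}C^{-1+\gamma K/2},&\gamma<\dfrac2{K+4},\\[2ex] C^{-4/(K+4)},&\gamma\ge\dfrac2{K+4}.\end{cases}$$

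Negative weight does not improve the rate until its total exceeds the order of $h^2$. Beyond that point, the risk falls like $\eta^{-K/2}$. Any exponent short of the untruncated one can be reached with a total negative weight that tends to zero. By (4), the convex program defining $\hat w_\eta$ attains these orders whenever $\sqrt{\log C/T}$ is of at most the same order.

## 4 An Explicit Example

Take $K=L=1$ and $\mu\equiv1$. This is the truncated two-way fixed effects model, a stationary one-group version of KMK's simulation design. Put

$$m=g''/g',\qquad m_0=\frac{E[g''(\zeta)g'(\zeta)]}{E[g'(\zeta)^2]}.$$

**Corollary 1.** *In this model, under B1–B4,*

$$\Gamma=\|g''(\zeta)-m_0g'(\zeta)\|,\qquad r_*=\frac{g'(\zeta)\{m(\zeta)-m_0\}}{\Gamma},\qquad \mathcal E^*=\frac1{20}\left\{\frac{15\,v_b\sqrt\Gamma}{p(\phi_b)\,C}\right\}^{4/5}.$$

The function $m$ is strictly decreasing, so $r_*$ changes sign exactly once. In a long panel, the leading bias of SC is therefore upward in periods when the treated unit's pay-off is low, and downward when it is high. A treatment introduced in a lean period will appear more negative than it is, by an amount of order $C^{-2/5}$.

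## 5 Discussion

In model (1), truncation has two linked effects. It makes SC match on latent types without being asked to. It also prevents convex weights from averaging over more than a vanishing fraction of the donor pool if they are to be optimal. In long panels a penalty on convex weights has nothing left to gain to first order, while a vanishing amount of negative weight improves the rate.

Our results concern one treated unit and independent, identically distributed periods. They do not address the ten pre-treatment quarters of KMK's application, where a penalty may well help. We have not shown that the panel length required in Theorem 2 is necessary. Finally, the lower bounds apply to weighted averages of observed outcomes. They do not apply to estimators that fit the latent model directly.

---

# Supplement

## S1 Proofs

**Notations.** The letters $A$ and $\kappa$ denote positive constants that depend only on the model and may change from line to line. By B1 and B3, uniformly on $\Theta$,

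$$|u_\theta|\le A\,d(\theta),\qquad Eu_\theta^2\ge\kappa\,d(\theta)^2.\tag{S1}$$

For $l=l_b$, the second bound follows from the nonsingularity of $E\mu\mu^\top$. For $l\ne l_b$, it holds because $d$ is bounded and $\bar\delta_l-\bar\delta_{l_b}$ is at a positive $L^2$ distance from the span of the coordinates of $\mu$.

Fourier inversion of the normal density gives

$$\sup_z|g^{(j+2)}(z)|\le E|\epsilon|^j\le\sqrt{j!}\qquad(j\ge0).\tag{S2}$$

**Proof of Lemma 1.** The argument adapts the comparison of risk aversions in Pratt (1964). Let

$$G(z,u)=\frac{g(z+u)-g(z)}{g'(z)}=\int_0^u\frac{g'(z+s)}{g'(z)}\,ds .$$

The inverse Mills ratio $m=g''/g'$ has a continuous, strictly negative derivative. Hence, for $z$ and $u$ in bounded sets and either sign of $u$,

$$\partial_zG(z,u)=\int_0^u\frac{g'(z+s)}{g'(z)}\{m(z+s)-m(z)\}\,ds\le-\kappa u^2.\tag{S3}$$

Put $r=\{E(\alpha\mid\xi)-\alpha\}/g'(\zeta)$, which is bounded. Let $\tilde\alpha$ be a conditionally independent copy of $\alpha$ given $\xi$, and put $\tilde\zeta=\zeta-\alpha+\tilde\alpha$. Since $u_\theta$ is a function of $\xi$,

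$$E(re_\theta\mid\xi)=-\tfrac12E\big[(\alpha-\tilde\alpha)\{G(\zeta,u_\theta)-G(\tilde\zeta,u_\theta)\}\mid\xi\big]\ge\kappa u_\theta^2\operatorname{Var}(\alpha\mid\xi).$$

Take expectations, apply B2 and (S1), and set $r_0=r/\|r\|$. The last claim follows from $\sum_cw_c\psi_{r_0}(\theta_c)=\langle r_0,B(w)\rangle\le\|B(w)\|$. ∎

**Proof of Lemma 2.** For $r\in\mathcal N$, the smooth function $\phi\mapsto\psi_r(\phi,l_b)$ has a local minimum, equal to zero, at $\phi_b$. Its gradient vanishes there, and its Hessian $H_r$ is positive semidefinite. By Lemma 1, $H_{r_0}$ is positive definite.

The feasible set in (3) is weakly compact and $r\mapsto H_r$ is weakly continuous. So the maximum is attained and is positive. By homogeneity, every maximizer has norm one. Since $\det^{1/K}$ is concave on positive semidefinite matrices, the midpoint of two distinct maximizers would be a maximizer of norm below one. The maximizer is therefore unique.

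For $r\in\mathcal N$, the function $s\mapsto\log\det H_{r_*+sr}-K\log\|r_*+sr\|$ is maximized over $s\ge0$ at zero. Differentiating gives

$$\langle Q,r\rangle=\operatorname{tr}(H^{-1}H_r)\le K\langle r_*,r\rangle .$$

Thus $r_*-Q/K$ has a nonnegative inner product with every member of $\mathcal N$. As $\mathcal N$ is the dual cone of $\{e_\theta\}$, the separation theorem gives the last claim. ∎

**Proof of Theorem 1.** For controls in group $l_b$, put $s_c=H^{1/2}(\phi_c-\phi_b)/h$. Let $J_j=\int(1-|s|^2)_+^j\,ds$. Then

$$J_1=\frac{2\omega_K}{K+2},\qquad \frac{J_2}{J_1}=\frac4{K+4},\qquad \frac1{J_1}\int ss^\top(1-|s|^2)_+\,ds=\frac{\mathbf I}{K+4}.$$

The choice of $h$ gives $(\mathcal E^*/v_b)\,Cp(\phi_b)h^K\Gamma^{-1/2}=1/J_1$. For continuous, compactly supported $f$, it follows that

$$\frac{\mathcal E^*}{v_b}\sum_{c:\,l_c=l_b}f(s_c)\to\frac1{J_1}\int f\quad\text{in probability},\tag{S4}$$

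because the mean converges by B4 and the variance is $O(h^4)$. In particular, $\sum_ck_c\to1$ and

$$\sum_cv_ck_c^2=\mathcal E^*\{4/(K+4)+o_p(1)\}.$$

We also record that $\mathcal E^*=\beta h^2/2$ and $\beta^2=K\mathcal E^*/(K+4)$.

*Upper bound.* By (S4), the vector $q=-(\sum_ck_cs_cs_c^\top)^{-1}\sum_ck_cs_c$ is $o_p(1)$. Let $\tilde k_c$ be proportional to $k_c(1+q^\top s_c)$, normalized to sum to one. With probability tending to one, $\tilde k\in\mathcal W_0$. By construction $\sum_c\tilde k_cs_c=0$, and by (S4), $\sum_c\tilde k_cs_cs_c^\top\to\mathbf I/(K+4)$. A second-order Taylor expansion of $g$ therefore gives

$$\|B(\tilde k)-\beta Q/K\|=o_p(h^2).$$

Fix $\varepsilon>0$. By Lemma 2, there are finitely many $\theta^j\in\Theta$ and $\pi_j\ge0$ with

$$\Big\|r_*-Q/K-\sum_j\pi_je_{\theta^j}\Big\|<\varepsilon .$$

Choose fixed neighbourhoods of the $\theta^j$ on which $\|e_\theta-e_{\theta^j}\|<\varepsilon/(1+\sum_i\pi_i)$. Each has positive probability. Let $w^{(j)}$ be the uniform weights on the controls in the $j$th neighbourhood, so that $\|w^{(j)}\|_2=O_p(C^{-1/2})$. Set

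$$w=\Big(1-\beta\sum_j\pi_j\Big)\tilde k+\beta\sum_j\pi_jw^{(j)} .$$

With probability tending to one, $w\in\mathcal W_0$. Also $\|B(w)-\beta r_*\|\le\{2\varepsilon+o_p(1)\}\beta$ and $\|w-k\|_2=o_p(h^2)$. Hence

$$\mathcal E(w)\le(1+2\varepsilon)^2\beta^2+\frac{4\mathcal E^*}{K+4}+o_p(h^4)=\mathcal E^*\{1+O(\varepsilon)+o_p(1)\}.$$

*Lower bound.* Fix $\varepsilon\in(0,1)$ and put

$$r=r_*+\varepsilon r_0,\qquad \chi_c=\mathcal E^*-\beta\psi_r(\theta_c),\qquad k^\varepsilon_c=(\chi_c)_+/v_c .$$

For $w\in\mathcal W_0$,

$$\|B(w)\|^2=\|B(w)-\beta r\|^2-\beta^2\|r\|^2+2\mathcal E^*-2\sum_cw_c\chi_c .$$

Use $w_c\chi_c\le v_cw_ck_c^\varepsilon$ and complete the square. This gives, for all $w\in\mathcal W_0$ at once,

$$\mathcal E(w)\ge\Big[2\mathcal E^*-\beta^2\|r\|^2-\sum_cv_c(k_c^\varepsilon)^2\Big]+\|B(w)-\beta r\|^2+\sum_cv_c(w_c-k_c^\varepsilon)^2.\tag{S5}$$

Since $\psi_r\ge\varepsilon\kappa d^2$, we have $k_c^\varepsilon>0$ only if $d_c^2<h^2/(2\varepsilon\kappa)$. For large $C$, this region lies in group $l_b$, and it contains $O_p(h^{-4})$ controls. Uniformly on it, Taylor expansion gives

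$$k_c^\varepsilon=\frac{\mathcal E^*}{v_b}\big\{(1-s_c^\top\Lambda_\varepsilon s_c)_++o(1)\big\},\qquad \Lambda_\varepsilon=\mathbf I+\varepsilon H^{-1/2}H_{r_0}H^{-1/2}.$$

By (S4), $\|k^\varepsilon-k\|_2^2=\mathcal E^*\{O(\varepsilon^2)+o_p(1)\}$. The bracket in (S5) therefore equals

$$\mathcal E^*\Big\{2-\frac K{K+4}-\frac4{K+4}+O(\varepsilon)+o_p(1)\Big\}=\mathcal E^*\{1+O(\varepsilon)+o_p(1)\}.$$

Letting $\varepsilon\downarrow0$ in the two bounds proves (a).

*Part (b).* If $\mathcal E(w)/\mathcal E^*\to1$, the last two terms of (S5) are at most $\mathcal E^*\{O(\varepsilon)+o_p(1)\}$. As $\varepsilon$ is arbitrary,

$$\|B(w)-\beta r_*\|=o_p(h^2),\qquad \|w-k\|_2=o_p(h^2).$$

The vector $k$ has $O_p(h^{-4})$ nonzero entries, so Cauchy–Schwarz gives $\sum_{c:\,k_c>0}|w_c-k_c|=o_p(1)$. Since $w$ is a probability vector and $\sum_ck_c\to1$, the remaining mass of $w$ is also $o_p(1)$. ∎

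**Proof of Theorem 2.** We use the standard argument for convex aggregation (Juditsky and Nemirovski, 2000). Condition on the types, and let

$$\hat\Sigma_{cc'}=\frac1{T-1}\sum_{t<T}(y_{bt}-y_{ct})(y_{bt}-y_{c't}),\qquad\Sigma=E\hat\Sigma .$$

For weights that sum to one, the average squared imbalance is $w^\top\hat\Sigma w$, and $w^\top\Sigma w=v_b+\mathcal E(w)$. The summands are i.i.d. over $t$ and uniformly sub-exponential. Bernstein's inequality and a union bound give

$$\max_{c,c'}|\hat\Sigma_{cc'}-\Sigma_{cc'}|=O_p\big(\sqrt{\log C/T}\big).$$

Since $\|w\|_1\le3$ on $\mathcal W_\eta$, (4) follows. The other claims follow from (4), Lemma 1 and Theorem 1. ∎

**Proof of Proposition 1.** Given the types, the events $\{y_{bt}=0,\ y_{ct}\ge1\}$ are independent over $t$ and have probability at least $\kappa$. A Chernoff bound and $\log C=o(T)$ show that, with probability tending to one, each control has at least $\kappa T$ such periods. Then $\min_cD_c\ge\kappa T$.

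Fix $c\ne c'$. Condition on the types, the states, the outcomes of $b$ and $c'$, and the zero pattern of $c$. Let $t^*$ be the first period with $y_{bt}=0<y_{ct}$, if there is one, and condition further on the outcomes of $c$ in the other periods. Then $D_c-D_{c'}$ equals $y_{ct^*}$ plus a constant, and $y_{ct^*}$ has a uniformly bounded density. A union bound over pairs shows that, with probability tending to one, all the $D_c$ differ by at least $1/(C^2T)$.

Let $c^*$ minimize $D_c$. For every other $c$,

$$e^{\lambda D_c}-e^{\lambda D_{c^*}}\ge\frac{\lambda e^{\kappa\lambda T}}{C^2T},$$

which eventually exceeds every fixed power of $CT$. On $\mathcal W_0$, the partial derivatives of the first term of (5) are bounded by $2T\max_{i,t}y_{it}^2=O_p\{T\log(CT)\}$. Moving weight from any control to $c^*$ thus strictly lowers the criterion. The risk bound follows from (2). ∎

**Proof of Theorem 3.** Put $n_C=\log C/\log\log C$ and $N(\rho)=\#\{c:d_c\le\rho\}$. For deterministic $\rho\to0$, Markov's inequality gives $N(\rho)=O_p(C\rho^K)$. The positive weights total at least one, so Cauchy–Schwarz gives

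$$\sum_{c:\,d_c>\rho}(w_c)_+\le\tfrac12\quad\Longrightarrow\quad\mathcal E(w)\ge\frac{v_0}{4N(\rho)}.\tag{S6}$$

For both lower bounds, it suffices to consider $w\in\mathcal W_\eta$ with $\mathcal E(w)\le C^{-4/(K+4)}$.

*The case $\gamma\ge2/(K+4)$.* The upper bound is Theorem 1(a). Since $\psi_{r_0}$ is bounded, Lemma 1 gives

$$\kappa\sum_c(w_c)_+d_c^2\le\|B(w)\|+A\eta\le AC^{-2/(K+4)}.$$

Apply (S6) with $\rho^2$ a large multiple of $C^{-2/(K+4)}$.

*Upper bound for $\gamma<2/(K+4)$.* We extrapolate over bandwidths, as in Schucany and Sommers (1977), with one very small radius. Let $n=\lceil2n_C\rceil$ and $\tau=\sqrt\eta/4$. Put $\rho_0=R\tau/n$ and $\rho_j=Rj/n$ for $1\le j\le n$. The Lagrange coefficients

$$a_j=\prod_{i\ne j}\frac{\rho_i^2}{\rho_i^2-\rho_j^2},\qquad 0\le j\le n,$$

satisfy $\sum_ja_j\rho_j^{2i}=I\{i=0\}$ for $0\le i\le n$. For $j\ge1$,

$$|a_j|=\frac{\tau^2}{j^2-\tau^2}\cdot\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le\frac{2\tau^2}{j^2-\tau^2}.$$

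Hence $\sum_{j\ge1}|a_j|\le\eta/4$ and $0<a_0<2$.

Let $f_j$ be the uniform density on the ball of radius $\rho_j$ about $\phi_b$, and let $f=\sum_ja_jf_j$. Then

$$\int f=1,\qquad\int f_-\le\eta/4,\qquad\int f_-^2\le A\eta^2n^K,\qquad\int f^2\le An^K\eta^{-K/2}.$$

All moments of $f$ about $\phi_b$ of orders $1,\dots,2n+1$ vanish: the odd ones by symmetry and the even ones by the choice of the $a_j$. Taylor's theorem and (S2) give, for large $C$,

$$\Big\|\int f(\phi)\,e_{(\phi,l_b)}\,d\phi\Big\|\le A^n/n!\le C^{-1}.$$

Set $\tilde w_c=f(\phi_c)I\{l_c=l_b\}/\{Cp(\phi_c)\}$, taken as zero outside the ball, and put $V=n^K\eta^{-K/2}/C$. Note that $V\to0$. First and second moments of these i.i.d. sums give

$$\sum_c\tilde w_c=1+o_p(1),\qquad\sum_c\tilde w_c^2=O_p(V),\qquad\|B(\tilde w)\|^2=O_p(V),\qquad\sum_c(\tilde w_c)_-\le\eta/4+o_p(\eta).$$

After normalization, these weights lie in $\mathcal W_\eta$ with probability tending to one. Their excess risk is $O_p(V)$, as required.

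*Lower bound for $\gamma<2/(K+4)$.* The idea is to replace $\psi_{r_0}$ by a function with a much sharper dip at the treated type. Let $[\alpha_0-R,\alpha_0+R]$ lie in the interval of B2′, decreasing $R$ if necessary. Fix $\xi$, and put $u_c=u_{\theta_c}$, $z_0=\alpha_0+\phi_b^\top\mu+\bar\delta_{l_b}$ and

$$F(s)=\sum_cw_c\{g(z_0+s+u_c)-g(z_0+s)\}.$$

Write $|F|_2$ for the norm of $F$ in $L^2[-R,R]$. By B2′, $E|F|_2\le A\|B(w)\|$, where the expectation is over $\xi$.

By (S2) and $\|w\|_1\le3$, the Taylor polynomial of $F$ at zero of degree $M=\lceil\log C\rceil$ is within $A^M/\sqrt{M!}\le C^{-1}$ of $F$ on $[-R,R]$, for large $C$. A polynomial $P$ of degree at most $M$ satisfies $|P'|_\infty\le AM^2|P|_\infty$ and $|P|_\infty\le AM|P|_2$ on this interval. These are the Markov and Nikolskii inequalities (DeVore and Lorentz, 1993, Chapter 4). Therefore

$$|F^{(j)}(0)|\le(AM^2)^{j+1}\big(|F|_2+C^{-1}\big),\qquad j\le M.\tag{S7}$$

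Let $\varepsilon=2/(K+4)-\gamma$, and now let $n$ be odd with $n\sim\varepsilon n_C/8$. Let $\bar u$ be a constant that bounds every $|u_\theta|$. For $u=\bar u\sin\vartheta$ with $|\vartheta|\le\pi/2$, define

$$\Pi(u)=1-\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2=\frac2{n^2}\sum_{i,j=1}^n\sin^2\{(i-j)\vartheta\}.$$

Since $n$ is odd, $\sin n\vartheta$ is, up to sign, the $n$th Chebyshev polynomial in $\sin\vartheta$. So $\Pi$ is a polynomial of degree $2n-2$ with $\Pi(0)=0$, and $|\Pi(u)|\le\{A(1+|u|)\}^{2n}$ on $\mathbb R$. Moreover,

$$\kappa\min(n^2u^2,1)\le\Pi(u)\le1\qquad(|u|\le\bar u).\tag{S8}$$

When $n|\sin\vartheta|\ge2$, the lower bound follows from the first expression for $\Pi$. Otherwise $|\vartheta|\le\pi/n$, and it follows from the terms with $|i-j|\le n/2$ in the second.

Expand $\Pi(z-z_0)=\sum_{j\le2n-2}\pi_j\mathrm{He}_j(z)$ in Hermite polynomials. By orthogonality,

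$$|\pi_j|\le\{E\,\Pi(\epsilon-z_0)^2\}^{1/2}\le(An)^n,$$

where the expectation is over a standard normal $\epsilon$. Now use $g^{(j+2)}=(-1)^j\mathrm{He}_j\,g''$, the identity $\Pi(0)=0$, and (S7). For large $C$,

$$\sum_cw_c\Pi(u_c)\,g''(z_0+u_c)=\sum_j(-1)^j\pi_jF^{(j+2)}(0)\le(\log C)^{7n}\big(|F|_2+C^{-1}\big).$$

Our choice of $n$ gives $(\log C)^{7n}\le C^\varepsilon$. The expectation of the right side over $\xi$ is thus at most $AC^{\varepsilon-2/(K+4)}=A\eta$. On the left side, $g''$ is bounded above and away from zero, and the negative weights contribute at least $-A\eta$. By (S8),

$$\sum_c(w_c)_+\,E\min(n^2u_c^2,1)\le A\eta .$$

The function $s\mapsto\min(n^2s,1)$ is concave and vanishes at zero. So (S1) gives $E\min(n^2u_c^2,1)\ge\kappa\min(n^2d_c^2,1)$. The hypothesis of (S6) therefore holds with $\rho^2$ a large fixed multiple of $\eta/n^2$. For this radius, $N(\rho)=O_p(C\eta^{K/2}n_C^{-K})$, which proves the lower bound. ∎

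**Proof of Corollary 1.** Every $r\in\mathcal N$ is orthogonal to $g'(\zeta)$, because $\psi_r$ has zero derivative at $\phi_b$. With $\bar r=g''(\zeta)-m_0g'(\zeta)$, it follows that

$$H_r=\langle r,\bar r\rangle\le\|r\|\,\|\bar r\|.$$

It remains to check that $\bar r\in\mathcal N$. We have

$$\psi_{\bar r}(\theta)=E\big[g'(\zeta)^2\{m(\zeta)-m_0\}\,G(\zeta,\phi-\phi_b)\big].$$

Under the law tilted by $g'(\zeta)^2$, this is a positive multiple of the covariance of $m(\zeta)$ and $G(\zeta,\phi-\phi_b)$. Both are nonincreasing in $\zeta$, the second by (S3), so the covariance is nonnegative. Hence $\Gamma=\|\bar r\|$ and $r_*=\bar r/\Gamma$. Substituting $K=1$ and $\omega_1=2$ gives $\mathcal E^*$. ∎
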